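\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of $\Sigma_2^p$-completeness for robust\\ single-stage selection with a volume budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the single-stage selection of items with fixed and uncertain costs, where each uncertain cost takes one of two values and the total cost increase is bounded. Lhomme, Brauner, Gurevsky, Kovalyov and Pesch derive the $\Sigma_2^p$-completeness of this problem from a general theory of interdiction problems. We prove it by one reduction from quantified satisfiability. The reduction is the textbook encoding of {\sc 3-Sat} by {\sc Subset Sum}, with one more number for each variable of the first quantifier block. It uses only zero nominal costs and equal fixed costs.
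\end{abstract}

{\bf Keywords}
robust optimization -- selection problem -- volume budget -- interdiction -- polynomial-time hierarchy

\section{Introduction and literature review}

Lhomme et al.~\cite{Lhomme2025} investigate single-stage versions of the robust selection problems of Kasperski and Zieli\'nski~\cite{Kasperski2017} and Chassein et al.~\cite{Chassein2018}. A decision maker picks $p$ items, each at a fixed or at an uncertain cost, and an {\it adversary} then raises some of the uncertain costs within a budget. Their main result \cite[Theorem~3]{Lhomme2025} is that the decision problem is $\Sigma_2^p$-complete if every increase is all-or-nothing and the budget bounds the sum of the increases.

The proof in \cite{Lhomme2025} is the last link of a chain whose other links are due to Gr\"une and Wulf~\cite{Grune2025a}. First, quantified satisfiability is reduced to an interdiction version of satisfiability. Second, satisfiability is reduced to a knapsack problem in a way that preserves the structure of the solutions. Third, a meta-theorem lifts such reductions to the interdiction versions, in which only items of a prescribed set may be forbidden. Finally, Lhomme et al.\ simulate the prescribed set by positive nominal costs and a counting argument.

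Other results on knapsack interdiction are close to our subject. Caprara et al.~\cite{Caprara2014} prove $\Sigma_2^p$-completeness for item-dependent interdiction costs. Boggio Tomasaz et al.~\cite{Tomasaz2024} treat unit interdiction costs and start, as we do, from quantified satisfiability and the decimal encoding of a formula. Their construction needs profits different from weights, which a volume budget does not offer, as well as extra digits and two extra items per variable of the first block. Gr\"une and Wulf~\cite{Grune2025b} prove that it is $\Sigma_2^p$-complete to decide whether a given number of items can meet all solutions of a {\sc Subset Sum} instance. This is the question to which our instances of the selection problem amount. Their proof builds on \cite{Grune2025a} and adds a gadget that protects items against interdiction.

We use none of these results. Our only starting point is the completeness of quantified satisfiability, due to Stockmeyer~\cite{Stockmeyer1976} and Wrathall~\cite{Wrathall1976}. Two ideas are borrowed. One is the decimal encoding, which we take in the form given by Sipser~\cite{Sipser2013} and verify below. The other, found in \cite{Tomasaz2024,Grune2025a} among others, is to let the second player win outright if the first player leaves both literals of one of its variables available. Our contribution is to obtain this effect from a single number: the budget minus the two numbers of these literals. This number creates exactly one new solution, and no item has to be protected.

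The problems are stated in the next section. Section~\ref{SecProof} contains the proof and its consequences for the related problems of \cite{Lhomme2025}. A summary closes the paper.

\section{Formulating the problems} \label{SecForm}

Let $N$ be a set of $n$ items. Item $e\in N$ has a fixed cost $C_e$, a nominal cost $\underline c_e$ and a deviation $d_e$, which are non-negative rational numbers. A budget $\Gamma>0$ and an integer $p\le n$ are also given. A {\it scenario} is a vector $\delta$ with $\delta_e\in\{0,d_e\}$, $e\in N$, and $\sum_{e\in N}\delta_e\le\Gamma$. For $S\subseteq N$, we write $d(S)=\sum_{e\in S}d_e$. The names of the problems are those of \cite{Lhomme2025}.

\medskip
{\bf Problem} {\sc D-Dis-Vol}($p$): Given the above data and a number $V$, are there disjoint sets $X,Y\subseteq N$ with $|X|+|Y|=p$ such that every scenario $\delta$ satisfies
\begin{equation} \label{Cost}
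\sum_{e\in X}C_e+\sum_{e\in Y}(\underline c_e+\delta_e)\le V\ ?
\end{equation}

The optimization problem {\sc Dis-Vol}($p$) asks for the smallest such $V$. Problem {\sc All}($p$) is its variant in which $X=\varnothing$ is imposed. In {\sc Dis-Vol}($p,k$), where $0\le k\le p$, the conditions on the two sets are replaced by $|X|=|Y|=p$ and $|X\cap Y|\ge p-k$. In each case, the {\it adversarial sub-problem} is to maximize the left-hand side of (\ref{Cost}) over the scenarios for given feasible $X$ and $Y$.

\section{Volume budget: a direct reduction} \label{SecProof}

The following problem is $\Sigma_2^p$-complete \cite{Stockmeyer1976,Wrathall1976}. It is the usual $\exists\forall$ problem for the formula $\neg\varphi$, which is in 3-disjunctive normal form.

\medskip
{\sc Quantified Satisfiability (QSat)}: Given a conjunction $\varphi$ of clauses $K_1,\ldots,K_q$, each a set of at most three literals over the variables $z_1,\ldots,z_m$, and an integer $t$ with $1\le t<m$, is there an assignment of $z_1,\ldots,z_t$ that cannot be extended to an assignment satisfying $\varphi$?

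\medskip
For an instance of {\sc QSat}, define the budget
$$\Gamma=\sum_{i=1}^m 10^{q+i}+3\sum_{j=1}^q 10^j,$$
and let $N$ consist of the following $n=2m+2q+t$ items.
\begin{itemize}
\item For $i=1,\ldots,m$, the two {\it literals} $\ell\in\{z_i,\bar z_i\}$, with $d_\ell=10^{q+i}+\sum_{j:\,\ell\in K_j}10^j$.
\item For $j=1,\ldots,q$, two {\it slack items} of the clause $K_j$, each with deviation $10^j$.
\item For $i=1,\ldots,t$, a {\it guard} $g_i$, with $d_{g_i}=\Gamma-d_{z_i}-d_{\bar z_i}$.
\end{itemize}
These numbers have $O(m+q)$ digits and can be computed in polynomial time. Call a set $S\subseteq N$ {\it exact} if $d(S)=\Gamma$. By the definition of the guards, the $t$ disjoint triples $T_i=\{z_i,\bar z_i,g_i\}$ are exact.

\begin{property} \label{PExact}
{\rm (a)} A set of literals can be completed by slack items to an exact set if and only if it is the set of true literals of an assignment satisfying $\varphi$.

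{\rm (b)} The only exact set containing $g_i$ is $T_i$.
\end{property}

\begin{proof}
Literals and slack items have decimal digits $0$ and $1$ only, and at most five of them have a $1$ in any one position. Hence, they add up without carries.

(a) By comparing digits, a set of literals and slack items is exact if and only if it contains exactly one literal of each variable and, for each $j$, exactly three items among the literals and the slack items of $K_j$. A clause has at most three literals and only two slack items. Thus, the count of three can be reached if and only if at least one of its literals is present.

(b) Since $t<m$, each literal of $z_1,\ldots,z_t$ has deviation less than $2\cdot10^{q+m-1}<\Gamma/4$, and so each guard has deviation greater than $\Gamma/2$. An exact set $S$ containing $g_i$ therefore contains no other guard. Its remaining items sum to $d_{z_i}+d_{\bar z_i}$, a number with digit $2$ at $10^{q+i}$. Only $z_i$ and $\bar z_i$ can contribute to this digit. Hence, $T_i\subseteq S$, and $S=T_i$ because all deviations are positive.
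\end{proof}

\begin{theorem} \label{TMain}
{\sc D-Dis-Vol}$(p)$ is $\Sigma_2^p$-complete, and it remains so if $\underline c_e=0$ and $C_e=\Gamma$ for all $e\in N$.
\end{theorem}

\begin{proof}
The problem belongs to $\Sigma_2^p$, since it asks whether there exists $(X,Y)$ such that all $\delta$ pass a polynomial-time test.

For hardness, complete the above construction by setting $p=n-t$, $V=\Gamma-1$, and $\underline c_e=0$, $C_e=\Gamma$ for $e\in N$. Every fixed cost exceeds $V$, so a solution must have $X=\varnothing$ and $Y=N\setminus R$ for some set $R$ of $t$ rejected items. The worst-case cost of this choice is the integer $\max\{d(S): S\subseteq Y,\ d(S)\le\Gamma\}$, which exceeds $V$ if and only if $Y$ contains an exact set. Thus, the answer is ``yes'' if and only if {\it some set $R$ of $t$ items meets every exact set}.

Assume that an assignment $\alpha$ of $z_1,\ldots,z_t$ has no satisfying extension. Let $R$ consist of the $t$ literals that are false under $\alpha$. Then $R$ meets every triple $T_i$. By Property~\ref{PExact}, any other exact set contains the true literals of a satisfying assignment. This assignment disagrees with $\alpha$ on some variable, so one of its true literals is in $R$.

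Conversely, assume that a set $R$ of $t$ items meets every exact set. As it meets the $t$ disjoint triples $T_i$, it consists of one item of each triple and nothing else. For each $i\le t$, choose a literal of $z_i$ outside $R$, and let $\alpha$ make the chosen literals true. If $\alpha$ had a satisfying extension, Property~\ref{PExact}(a) would give an exact set made of the chosen literals, literals of $z_{t+1},\ldots,z_m$ and slack items. None of these items is in $R$, a contradiction. Hence, $\alpha$ has no satisfying extension.
\end{proof}

The same instances settle the other problems of Section~\ref{SecForm}.

\begin{corollary} \label{CAll}
Problems {\sc Dis-Vol}$(p)$, {\sc All}$(p)$ and {\sc Dis-Vol}$(p,k)$ are $\Sigma_2^p$-hard, hence NP-hard, and their adversarial sub-problems are NP-hard. This holds for zero nominal costs and, in the case of {\sc Dis-Vol}$(p,k)$, for any $k$ and with zero fixed costs as well.
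\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{TMain}, $X=\varnothing$ is forced, so the proof also applies to {\sc All}($p$). If all fixed costs are zero, then {\sc Dis-Vol}($p,k$) has the same optimal value as {\sc All}($p$), because $X=Y$ is feasible and adds no cost. For the adversarial sub-problems, apply the construction with $t=1$ to a {\sc 3-Sat} formula $\varphi$ with $m\ge2$ variables. Let $Y$ consist of the $p$ literals and slack items, and let $X=\varnothing$, or $X=Y$ with zero fixed costs for {\sc Dis-Vol}($p,k$). By Property~\ref{PExact}(a), the adversary attains the cost $\Gamma$ if and only if $\varphi$ is satisfiable.
\end{proof}

The $\Sigma_2^p$-hardness for zero nominal costs is stated in Corollary~1 and Theorem~4 of \cite{Lhomme2025}, although the reduction in Theorem~3 of that paper uses positive nominal costs. The construction above covers this case directly.

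\section{Conclusions}

The hardness results in Theorems~2--4 and Corollary~1 of \cite{Lhomme2025} all follow from one construction, in which $t$ disjoint exact triples use up the $t$ rejections of the decision maker. The proof of Theorem~\ref{TMain} also re-proves the result of \cite{Grune2025b} on {\sc Subset Sum}, with repeated numbers allowed, and hence the $\Sigma_2^p$-completeness of unit-cost knapsack interdiction \cite{Tomasaz2024}. Our deviations are exponentially large, so the reduction does not address the question of pseudo-polynomial algorithms raised in \cite{Lhomme2025}.

\end{document}
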